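\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{T}}
\newcommand{\Lt}{\widetilde L}
\newcommand{\ms}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\disp}{disp}

\begin{document}

\title{Approximate Cholesky factors of linear size in every ordering\\
for diffusion matrices of bounded degree and contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
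\maketitle

\begin{abstract}
We consider sparse triangular preconditioners for a symmetric diagonally
dominant M-matrix $A$ of order $N$ when the ordering of the unknowns is
prescribed.  This situation arises for the Darcy block of the Stokes--Darcy
equations.  Factors with $\mathcal O(N)$ nonzeros are known to exist if the
ordering may be chosen.  We prove that, when the graph of $A$ has bounded
degree and bounded ratio of weights, every ordering admits a lower triangular
$\Lt$ with $\mathcal O(N)$ nonzeros and
$(1-\varepsilon)A\preceq\Lt\Lt\tr\preceq(1+\varepsilon)A$.  The constant is
polynomial in $1/\varepsilon$ and grows at most like the squared logarithm of
the degree times the ratio.  The construction is deterministic and takes
polynomially many operations in exact arithmetic.  Linear size cannot in
general be reached by approximating the Cholesky factor itself: for the
five-point Darcy matrix in the natural ordering, every sufficiently accurate
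approximation of that factor has at least a multiple of $N\log N$ nonzeros.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An incomplete Cholesky preconditioner replaces a symmetric positive definite
matrix $A\in\R^{N\times N}$ by a product $\Lt\Lt\tr$ in which $\Lt$ is sparse
and lower triangular \cite{MV}.  The best one can ask for is
\begin{equation}\label{eq:goal}
  (1-\varepsilon)A\preceq\Lt\Lt\tr\preceq(1+\varepsilon)A
\end{equation}
with $\nnz(\Lt)=\mathcal O(N)$ nonzero entries.  One forward and one backward
sweep then reduce the error by a fixed factor at linear cost.  The classical
factorizations fall short of this.  For the five-point Laplacian in the
natural ordering, the modified factorizations of \cite{DKR,Gustafsson} lower
the condition number from order $h^{-2}$ to order $h^{-1}$.  It has also long
been observed that the quality of an incomplete factor depends strongly on the
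ordering \cite{DuffMeurant}; see \cite{TunnellGleich} for a recent study.

Much stronger results hold when the method may choose the ordering.  Lee, Peng
and Spielman \cite{LPS} proved that every symmetric diagonally dominant
M-matrix has, after a suitable permutation, a factor of linear size with
bounded condition number.  Kyng and Sachdeva \cite{KS} obtained factors of
nearly linear size in nearly linear time by sampling the fill in a random
ordering.  Practical variants are studied in \cite{RCHOL,GKS,VAC}, and
\cite{GKS} lists the influence of the ordering among its open problems.  A
single prescribed Schur complement can be approximated by similar means
\cite{DKPRS}.  For elliptic operators, Sch\"afer, Sullivan and Owhadi
\cite{SSO} use a multiscale ordering.  None of these guarantees applies to an
ordering that is fixed in advance.

The present work was prompted by the Stokes--Darcy preconditioner of Chao and
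Li \cite{ChaoLi}.  Like the earlier method of Greif and He \cite{GreifHe}, it
factors the Darcy matrix in the natural ordering, with the interface unknowns
last, and reads an approximate interface operator off the trailing block of the
factor.  The experiments in \cite{ChaoLi} single out this approximation as the
limiting ingredient.  At permeability $10^{-6}$, for instance, the iteration
count with a fixed drop tolerance rises from $19$ to $38$ over two mesh
refinements, while the exact operator needs $8$ iterations on both grids where
it was tried.  One would like to know whether the fault lies with the dropping
rule or with the ordering.

This paper shows that, for diffusion matrices of bounded degree and contrast,
no ordering is an obstacle.  We attach to $A$ a number $\gamma\ge1$, defined in
\eqref{eq:gamma}, which is at most the maximum degree of the graph of $A$ times
the ratio of its largest to its smallest weight.  Theorem~\ref{thm:main} states
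that for every symmetric positive definite, diagonally dominant M-matrix and
every ordering there is a factor satisfying \eqref{eq:goal} with
\[
  \nnz(\Lt)\le C\varepsilon^{-2}
  \big(\varepsilon^{-2}\log(2/\varepsilon)+\log\gamma\big)^2N ,
\]
where $C$ is an absolute constant.  For fixed $\varepsilon$ and bounded
$\gamma$ this is optimal up to the constant.  No geometry is assumed.  The
construction takes polynomial time; we do not claim nearly linear time.

The absence of a factor $\log N$ has a structural reason.  Let $L$ be the exact
Cholesky factor.  Theorem~\ref{thm:lower} shows that, for the two-dimensional
Darcy matrix in the natural ordering, every $\Lt$ for which $\|L^{-1}\Lt-I\|$
is below a certain constant has at least $cN\log N$ nonzeros.  Hence no rule
for dropping, sampling or reweighting entries can reach linear size while
staying close to $L$.  We approximate $LV$ instead, where $V$ is lower
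triangular and almost orthogonal, but far from the identity.  It moves the
long-range part of $L$ into a small set of columns, and those columns can
afford to be long.

That such matrices $V$ exist reflects the unboundedness of triangular
truncation \cite{KP}.  The idea of using them comes from the theory of
continuous nests, where similarities close to unitary operators can change the
type of a spectral measure \cite{Andersen,Larson}.  Our construction also
borrows the averaging of approximate units from \cite{Arveson}, the form of the
generator from Kato's adiabatic transport \cite{Kato}, and diagonal shifts from
\cite{DKR}.  Apart from textbook facts, the only result we use without proof is
the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}, in
the form given in \cite{CNW}.

The paper is organized as follows.  Section~\ref{sec:class} describes the class
of matrices.  Section~\ref{sec:shift} studies shifted Cholesky factors and
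their sparse approximation, and Section~\ref{sec:rot} constructs the triangular
rotations.  The upper and lower bounds are proved in
Section~\ref{sec:spectral}.  Section~\ref{sec:interface} returns to the
Stokes--Darcy interface block, and Section~\ref{sec:conclusions} contains
concluding remarks.

\section{The Darcy block and the class of matrices}
\label{sec:class}

We call $A\in\R^{N\times N}$ an \emph{SDDM matrix} if it is symmetric positive
definite, its off-diagonal entries are nonpositive, and $A\one\ge0$.
Inequalities written with $\le$ and $\ge$ are entrywise, and $\preceq$ is the
semidefinite order.  The graph of $A$ has the vertices $1,\dots,N$ and a ground
vertex $N+1$.  Its weights are $w_{uv}=-A_{uv}$ and $w_{v,N+1}=(A\one)_v$.
With unit vectors $e_1,\dots,e_N$ and the convention $e_{N+1}=0$,
\[
  A=\sum_{v<u\le N+1}w_{uv}\,(e_v-e_u)(e_v-e_u)\tr .
\]
The graph is connected because $A$ is nonsingular.  We put
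\begin{equation}\label{eq:gamma}
  \gamma=\Big(\max_vA_{vv}\Big)\cdot\frac1N\,
  \min_{\mathcal T}\sum_{uv\in\mathcal T}\frac1{w_{uv}},
\end{equation}
where $\mathcal T$ runs over the spanning trees of this graph.  Then
$\gamma\ge1$, and $\gamma$ is unchanged when $A$ is scaled or symmetrically
permuted.  It is at most the largest degree among $1,\dots,N$ times the ratio
of the extreme positive weights.

Our main example is the cell-centred discretization $A_d$ of
$-\nabla\cdot\kappa\nabla$ on a connected union of cubic cells of side $h$ in
$\R^d$, with harmonic averaging of $\kappa$.  Each boundary face carries a
Neumann condition or a Dirichlet condition imposed by linear extrapolation, and
at least one face is of the second kind.  The diagonal entries are at most
$4d\kappa_{\max}/h^2$ and the positive weights are at least
$\kappa_{\min}/h^2$.  Hence
\begin{equation}\label{eq:darcy}
  \gamma\le4d\,\kappa_{\max}/\kappa_{\min},
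\end{equation}
whatever the mesh size and the shape of the domain.

From now on $A=LL\tr$ is an SDDM matrix with Cholesky factor $L$, scaled so
that $\max_vA_{vv}=1$ unless stated otherwise.  The letter $C$ denotes absolute
constants, and $\mathcal O(\eta)$ in a matrix identity stands for a matrix of
spectral norm at most $C\eta$.  We write $P_S$ for the coordinate projection
onto a set $S$ and $\bar m$ for the mean of the entries of $m\in\R^N$.  For
matrices with $N$ rows we use three further norms,
\[
  \|Y\|_+=\big\|\,|Y|\,\big\|,\qquad
  \mu(Z)=N^{-1/2}\big\|\,|Z|\tr\one\big\|,\qquad
  \ms Y=\mu(LY),
\]
where $|Y|$ is the entrywise absolute value.  We call $\ms Y$ the \emph{mass}
of $Y$.  Clearly $\ms{YY'}\le\ms Y\,\|Y'\|_+$.  The Cauchy--Schwarz inequality,
applied to each column, gives
\begin{equation}\label{eq:dom}
  ZZ\tr\preceq\diag(m)\quad\text{for } m=|Z||Z|\tr\one,
  \qquad\text{and}\qquad \bar m=\mu(Z)^2 .
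\end{equation}
We also record that $\|I-K\|\le1$ implies
$\|Kx\|^2\le2x\tr Kx\le2\|x\|\,\|K\tr x\|$.  Consequently
\begin{equation}\label{eq:flip}
  \|KH\tr\|^2\le2\|HK\|\qquad\text{if }\|I-K\|\le1\text{ and }\|H\|\le1 .
\end{equation}

The first lemma says that small mass forces small effective dimension.

\begin{lemma}\label{lem:dim}
If $0\preceq B\preceq A$ and $B\preceq\diag(m)$, then
$\trace(A^{-1}B)\le8N\sqrt{\gamma\bar m}$.  In particular
\begin{equation}\label{eq:frob}
  \|Y\|_F^2\le16N\sqrt\gamma\,\ms Y\qquad\text{whenever }\|Y\|\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Starting at the ground, walk around an optimal tree in \eqref{eq:gamma}, using
each edge twice.  The total resistance $\sum1/w$ of the walk is $2\gamma N$.
Assign the value $m_v$ to the first visit to $v$.  Divide $[0,2\gamma N]$ and
$[0,\bar mN]$ into $k$ equal parts each.  Start a new arc of the walk whenever
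the accumulated resistance or the accumulated value enters a new part.  There
are at most $2k-1$ arcs.  Each has resistance at most $2\gamma N/k$ and, apart
from its first vertex, value at most $\bar mN/k$.

Let $x$ vanish at the first vertex of every arc.  This imposes at most $2k-2$
conditions, since the first arc starts at the ground.  Cauchy--Schwarz along
the arcs gives
\[
  x\tr Bx\le\sum_vm_vx_v^2\le\frac{\bar mN}k\cdot\frac{2\gamma N}k\cdot2x\tr Ax .
\]
The $(2k-1)$st largest eigenvalue of $A^{-1}B$ is therefore at most
$\min\{1,a^2/k^2\}$, with $a=2N\sqrt{\gamma\bar m}$.  Summing, the trace is at
most $2\int_0^\infty\min\{1,a^2/t^2\}\,dt=4a$.  For \eqref{eq:frob} take
$B=\frac14LYY\tr L\tr$ and use \eqref{eq:dom}.
\end{proof}

The next statement is the stable rank form of the theorem of \cite{BSS}.

\begin{theorem}[Cohen, Nelson and Woodruff \cite{CNW}]\label{thm:CNW}
Let $W$ be a real matrix with $\|W\|\le1$ and $\|W\|_F^2\le k$, where $k\ge1$,
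and let $0<\eta<1$.  There is a vector $s\ge0$ with at most $Ck/\eta^2$ nonzero
entries such that $\|W\tr\diag(s)W-W\tr W\|\le\eta$.  It can be computed
deterministically in polynomial time.
\end{theorem}

\section{Shifted factorizations}
\label{sec:shift}

\subsection{The short-range factor}

For $m\in\R^N$ with $m\ge0$, let $L_m$ be the Cholesky factor of $A+\diag(m)$.
Define
\begin{equation}\label{eq:defs}
  q^m=L_m^{-1}m,\qquad M_m=L_m-\diag(q^m),\qquad H_m=L_m^{-1}L,\qquad K_m=I-H_m .
\end{equation}
All these matrices are lower triangular.  One may think of $M_m$ as the
short-range part of $L$, and of $K_m$ as a low-pass filter.

Put $\ell^m_{uv}=-(L_m)_{uv}$ for $v<u\le N$.  The Cholesky recursion reads
\[
  (L_m)_{vv}^2=A_{vv}+m_v-\sum_{w<v}(\ell^m_{vw})^2,\qquad
  (L_m)_{vv}\,\ell^m_{uv}=w_{uv}+\sum_{w<v}\ell^m_{uw}\ell^m_{vw}.
\]
By induction $\ell^m_{uv}\ge0$, and $L_m$ increases entrywise with $m$.  It
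follows that $L_m^{-1}\ge0$ and that $L_m^{-1}$ decreases entrywise with $m$.
We set $\ell^m_{N+1,v}=(L_m^{-1}A\one)_v$, which is also nonnegative and
decreasing in $m$.  Since $L_m\tr\one=L_m^{-1}(A\one+m)$,
\begin{equation}\label{eq:Mcol}
  M_m\tr\one=L_m^{-1}A\one,\qquad
  M_me_v=\sum_{v<u\le N+1}\ell^m_{uv}\,(e_v-e_u).
\end{equation}
For $m=0$ this shows that $\|Le_v\|_1\le2L_{vv}\le2$, so that
\begin{equation}\label{eq:massP}
  \ms{P_S}\le2\sqrt{|S|/N}.
\end{equation}

\begin{lemma}\label{lem:split}
For every $m\ge0$ the following hold.
\begin{enumerate}
\item[(i)] $A=M_mM_m\tr+\sum_{v<u\le N+1}q^m_v\,\ell^m_{uv}\,(e_v-e_u)(e_v-e_u)\tr$.
\item[(ii)] The matrix $E_m=I-L^{-1}M_m$ satisfies $\|I-E_m\|\le1$ and
  $\ms{E_m}\le2\sqrt{\bar m}$.
\item[(iii)] $K_m\ge0$, $\|H_m\|\le1$ and $\ms{K_m}\le3\sqrt{\bar m}$.
\item[(iv)] If $LYY\tr L\tr\preceq\zeta^2\diag(m)$, then $\|H_mY\|\le\zeta$.
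\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=\diag(q^m)$ and $g=L_m^{-1}A\one$.  Expanding $L_m=M_m+D$ gives
\[
  A-M_mM_m\tr=M_mD+DM_m\tr+D^2-\diag(m).
\]
Its $(u,v)$ entry for $u>v$ is $-q^m_v\ell^m_{uv}$.  By \eqref{eq:Mcol} its
vector of row sums is $A\one-(L_m-D)g=Dg$.  The sum in (i) is symmetric and has
the same off-diagonal entries and row sums, which proves (i).  It follows that
$\|L^{-1}M_m\|\le1$.

Next, $\|q^m\|^2=m\tr(A+\diag(m))^{-1}m\le\bar mN$.  The matrix $\Delta=L_m-L$
is nonnegative, and
$\Delta\tr\one=q^m+(L_m^{-1}-L^{-1})A\one\le q^m$.  Thus both $\mu(D)$ and
$\mu(\Delta)$ are at most $\sqrt{\bar m}$.  Since $LE_m=D-\Delta$, we obtain
(ii).

We have $K_m=L_m^{-1}\Delta\ge0$, and $\|H_m\|\le1$ because
$LL\tr\preceq L_mL_m\tr$.  Hence $\|H_m\|_+\le1+\|K_m\|\le3$.  The identity
$LK_m=\Delta H_m$ completes (iii).  Finally, (iv) follows from
$\diag(m)\preceq L_mL_m\tr$.
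\end{proof}

For a scalar $\lambda>0$ we abbreviate $L_{\lambda\one}$ to $L_\lambda$, and
similarly for $q^\lambda$, $\ell^\lambda$, $M_\lambda$ and $E_\lambda$.

\subsection{Sparse approximation}

Let $Z$ be lower triangular.  A \emph{dipole representation} of $Z$ consists,
for each $v$, of a random vector $\xi_v$ with mean $Ze_v$ that takes finitely
many values, all of the form $t(e_a-e_b)$ with $t\ge0$ and $v\le a,b\le N+1$.
We write $\disp(Z)\le\beta$ if there is such a representation with
\[
  \sum_v\E\,\xi_v\xi_v\tr\preceq\beta^2A .
\]
Whenever the probabilities specified below add up to less than one, the
remaining probability is given to the zero vector.

\begin{lemma}\label{lem:disp}
Suppose that $\disp(Z)\le\beta$ and $\disp(Z')\le\beta'$, and let $Y$ be lower
triangular.  Then
\[
  \disp(Z+Z')\le\beta+\beta',\qquad \disp(ZY)\le\beta\|Y\|_+ .
\]
Moreover $\disp(M_\lambda)\le j+1$ for $\lambda=2^{-j}$, $j=0,1,\dots$
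\end{lemma}

\begin{proof}
For the sum, take $\xi_v/\pi$ with probability $\pi=\beta/(\beta+\beta')$, and
$\xi_v'/(1-\pi)$ otherwise.

For the product, apply the Perron--Frobenius theorem to the irreducible blocks
of $|Y||Y|\tr$.  It gives a positive vector $x$ with
$|Y||Y|\tr x\le\|Y\|_+^2\,x$.  Represent column $v$ of $ZY$ by
$Y_{wv}\xi_w/\pi_{wv}$, where $w\ge v$ is drawn with probability
$\pi_{wv}=|Y_{wv}|x_w/(|Y|\tr x)_v$.  In the sum of the second moments,
$\E\,\xi_w\xi_w\tr$ has the coefficient
$\sum_vY_{wv}^2/\pi_{wv}=(|Y||Y|\tr x)_w/x_w\le\|Y\|_+^2$.

For the last claim, consider a matrix whose columns are
$\sum_{u>v}\delta_{uv}(e_v-e_u)$, where
\begin{equation}\label{eq:band}
  0\le\delta_{uv}\le\ell^\lambda_{uv},\qquad
  p_v:=\sum_{u>v}\delta_{uv}\le q^\lambda_v .
\end{equation}
Take $\xi_v=p_v(e_v-e_u)$ with probability $\delta_{uv}/p_v$.  By
Lemma~\ref{lem:split}(i), this matrix has $\disp\le1$.  Now
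$M_\lambda-M_{2\lambda}$ satisfies \eqref{eq:band}, because
$q^{2\lambda}=2\lambda L_{2\lambda}^{-1}\one\le2q^\lambda$ and hence
\[
  p_v=(L_\lambda-L_{2\lambda})_{vv}+q^{2\lambda}_v-q^\lambda_v\le q^\lambda_v .
\]
The matrix $M_1$ satisfies \eqref{eq:band} with $\lambda=1$.  Indeed
$(L_1)_{vv}^2\le2$, so $q^1_v\ge1/(L_1)_{vv}\ge(L_1)_{vv}/2$ and
$p_v=(L_1)_{vv}-q^1_v\le q^1_v$.  Writing $M_{2^{-j}}$ as a telescoping sum of
$j+1$ such terms finishes the proof.
\end{proof}

The next result turns a dipole representation into a sparse matrix.  It is
essential that the cost can be much smaller than $N$.

\begin{proposition}\label{prop:sparse}
Let $Z$ be lower triangular with $k$ nonzero columns and $\disp(Z)\le\beta$,
where $\beta\ge1$.  For $0<\eta\le1$ there is a lower triangular
$\widetilde Z$ with $\|L^{-1}(\widetilde Z-Z)\|\le\eta$ and
\[
  \nnz(\widetilde Z)\le C\beta^2\eta^{-2}
  \Big(k+N\min\{1,\sqrt\gamma\,\mu(Z)\}\Big).
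\]
\end{proposition}

\begin{proof}
We first remove cancellation from the representation.  Fix a nonzero column
$z=Ze_v$.  Let $\xi_v$ take the nonzero values $t_\alpha b_\alpha$ with
probabilities $\pi_\alpha$, where each $b_\alpha$ is a difference of two unit
vectors.  Regard $\pi_\alpha t_\alpha$ as a flow along a directed edge $\alpha$
between vertices in $\{v,\dots,N+1\}$.  Decompose this flow into cycles and
paths from sources to sinks, and discard the cycles.  We obtain paths $P$ with
weights $\omega_P>0$ and dipoles $b_P=\sum_{\alpha\in P}b_\alpha$ such that
\[
  \sum_P\omega_Pb_P=z,\qquad
  \sum_{P\ni\alpha}\omega_P\le\pi_\alpha t_\alpha,\qquad
  \sum_P\omega_P\le\|z\|_1 .
\]
Let $\xi_v'$ equal $\omega_Pb_P/\pi_P$ with probability
\[
  \pi_P=\frac{\omega_P}2\Big(\frac1{\|z\|_1}+\sum_{\alpha\in P}\frac1{t_\alpha}\Big).
\]
These probabilities sum to at most one, and $\E\,\xi_v'=z$.  By
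Cauchy--Schwarz,
\[
  \E\,(x\tr\xi_v')^2=\sum_P\frac{\omega_P^2}{\pi_P}(x\tr b_P)^2
  \le2\sum_P\omega_P\sum_{\alpha\in P}t_\alpha(x\tr b_\alpha)^2
  \le2\,\E\,(x\tr\xi_v)^2 .
\]
Also $\sum_P\omega_P^2/\pi_P\le2\|z\|_1^2$, and $b_Pb_P\tr$ is dominated by a
diagonal matrix of trace at most $4$.  Thus
$B=\sum_v\E\,\xi_v'\xi_v'^{T}$ satisfies $B\preceq2\beta^2A$ and
$B\preceq\diag(m)$ for some $m$ with $\bar m\le8\mu(Z)^2$.
Lemma~\ref{lem:dim}, applied to $B/(2\beta^2)$, gives
\[
  \beta^{-2}\trace(A^{-1}B)\le CN\min\{1,\sqrt\gamma\,\mu(Z)\}.
\]

Now let $W$ have one row
$\sqrt{\pi_P}\,\big(\beta^{-1}(L^{-1}\xi)\tr,\ e_v\tr\big)$ for every nonzero
column $v$ and every path $P$ belonging to it, where
$\xi=\omega_Pb_P/\pi_P$.  The diagonal blocks of $W\tr W$ have norms at most
$2$ and $1$, so $\|W\|^2\le3$.  Its trace is at most
$k+\beta^{-2}\trace(A^{-1}B)$, and its upper right block is
$\beta^{-1}L^{-1}Z$.  Apply Theorem~\ref{thm:CNW} to $W/\sqrt3$ with accuracy
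$\eta/(3\beta)$.  The upper right block of $W\tr\diag(s)W$ is
$\beta^{-1}L^{-1}\widetilde Z$, where each retained row contributes one dipole
to one column of $\widetilde Z$.  This matrix has the stated properties.
\end{proof}

\begin{remark}
Applied to $M_\lambda$ with $\lambda$ so small that $E_\lambda$ is negligible,
the proposition gives an approximation of $L$ with
$\mathcal O(N\log^2(2\gamma N))$ nonzeros.  For $\lambda$ independent of $N$ the
cost is linear, but $E_\lambda$ is then small only in mass and not in norm.
The next section shows how to move an error of small mass into few columns.
\end{remark}

\section{Triangular rotations}
\label{sec:rot}

Throughout this section $p$ is a positive integer, $\eta=1/p$ and
$\Lambda(p)=(2p)^{4p^2}$.

\subsection{A nearly symmetric triangular filter}

The filters $K_m$ need not be close to symmetric.  An average of filters at
well separated scales is.

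\begin{lemma}\label{lem:filter}
For every matrix $Y$ with $N$ rows there is a lower triangular $\Phi\ge0$ with
\[
  \|I-\Phi\|\le1,\qquad \|\Phi-\Phi\tr\|\le7\eta,\qquad
  \|(I-\Phi)Y\|\le\eta^4,\qquad \ms\Phi\le\Lambda(p)\ms Y .
\]
\end{lemma}

\begin{proof}
Put $Y_1=Y$.  For $t=1,\dots,p^2$ define
\[
  m_t=p^8\,|LY_t||LY_t|\tr\one,\qquad K_t=K_{m_t},\qquad H_t=H_{m_t},\qquad
  Y_{t+1}=\begin{bmatrix}Y_t&K_t\end{bmatrix}.
\]
By \eqref{eq:dom} and Lemma~\ref{lem:split} we have $\|H_tY_t\|\le\eta^4$ and
$\ms{Y_{t+1}}^2\le\ms{Y_t}^2+9\bar m_t\le10p^8\ms{Y_t}^2$.  Hence
$\ms{K_t}\le\Lambda(p)\ms Y$ for all $t$.  The average
$\Phi=p^{-2}\sum_tK_t$ therefore has all the stated properties, except possibly
the second.

To prove it, write $H_t=H_t\tr H_t+N_t$ with $N_t=K_t\tr H_t$, so that
$\|N_t\|\le2$.  For $s<t$ we have $\|H_tK_s\|\le\eta^4$, and
$\|K_sH_t\tr\|\le\sqrt2\,\eta^2$ by \eqref{eq:flip}.  Thus
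\[
  N_sN_t\tr=K_s\tr H_t\tr K_t-K_s\tr K_sH_t\tr K_t
\]
has norm at most $2\eta^4+4\sqrt2\,\eta^2\le8\eta^2$.  It follows that
$\|\sum_tN_t\|^2\le4p^2+8\eta^2p^4=12p^2$.  Since $H_t\tr H_t$ is symmetric,
$\|\Phi-\Phi\tr\|\le2p^{-2}\|\sum_tN_t\|\le7\eta$.
\end{proof}

\subsection{The rotation}

The following proposition is the heart of the construction.  It provides a
triangular, almost orthogonal $U$ such that $U\tr$ carries every vector nearly
fixed by $\Phi$ into a small set of coordinates.

\begin{proposition}\label{prop:rot}
Let $\Phi\ge0$ be lower triangular with $\|\Phi\|\le2$ and
$\|\Phi-\Phi\tr\|\le7\eta$, and let $S'\subset\{1,\dots,N\}$.  There are a set
$S\supset S'$ and a lower triangular matrix $U$ such that, with an absolute
constant $C_0\ge1$,
\begin{enumerate}
\item[(i)] $\|U\|_+\le C_0$ and $\|UU\tr-I\|\le C_0\eta$;
\item[(ii)] $|S|\le|S'|+C_0p^4\big(1+N\gamma^{1/4}\ms\Phi^{1/2}\big)$ and
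  $\ms{U-I}\le C_0\big(\ms\Phi+\ms{P_S}\big)$;
\item[(iii)] with $\delta(y)=\eta\|y\|+\|y-\Phi y\|$, every $y\in\R^N$ satisfies
  $\|(I-P_S)U\tr y\|\le C_0\delta(y)$, and every $y$ supported in $S'$ satisfies
  $\|U\tr y-y\|\le C_0\delta(y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choice of $S$.}  Use a singular value decomposition to write
$\Phi=W_1W_2\tr$, with the singular values split equally between the factors.
Let $c=|L\Phi|\tr\one$ and $W=\begin{bmatrix}W_1&W_2&c/\|c\|\end{bmatrix}$, the
last column being zero if $c=0$.  Then $\|W\|^2\le5$, and \eqref{eq:frob} gives
\[
  \|W\|_F^2\le1+2\sqrt N\,\|\Phi\|_F\le1+8N\gamma^{1/4}\ms\Phi^{1/2}.
\]
Apply Theorem~\ref{thm:CNW} to the rows of $W/\sqrt5$ outside $S'$, with
accuracy $\eta^2/5$, and put $s_v=1$ for $v\in S'$.  Let $S$ be the support of
$s$ and let $\Xi=\diag(s)-I$.  The first bound in (ii) holds, $\Xi$ vanishes on
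$S'$, and
\begin{equation}\label{eq:Xi}
  \|W\tr\Xi W\|\le\eta^2 .
\end{equation}

Call a diagonal matrix $D$ \emph{admissible} if $D^2\preceq I+t\,\Xi$ for some
$t\in[0,1]$.  By \eqref{eq:Xi}, such a matrix satisfies
\begin{equation}\label{eq:adm}
  \|DWx\|\le\|Wx\|+\eta\|x\|\qquad\text{for all }x .
\end{equation}
Both $\Phi$ and $\Phi-\Phi\tr$ have the form $WXW\tr$ with $\|X\|\le1$.  Let
$D$ and $D'$ be admissible.  Using \eqref{eq:adm} once on each side, we obtain
\begin{equation}\label{eq:sandwich}
  \|D\Phi D'\|_+\le C,\qquad \|D(\Phi-\Phi\tr)D'\|\le C\eta .
\end{equation}
Here $\|D\Phi D'\|_+=\|D\Phi D'\|$ because $\Phi\ge0$.  The last column of $W$
gives in addition
\begin{equation}\label{eq:massD}
  \ms{\Phi D}=N^{-1/2}\|Dc\|\le2\ms\Phi .
\end{equation}

\emph{Definition of $U$.}  For $j=0,\dots,p$ let $(a_j,b_j)$ be the unit vector
in the direction of $(p-j,j)$.  Consecutive vectors are at distance at most
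$2\eta$.  Put
\[
  J_j=\big(a_j^2I+b_j^2\diag(s)\big)^{1/2}=(I+b_j^2\,\Xi)^{1/2},
  \qquad D_j=J_{j+1}-J_j .
\]
Then $J_0=I$, and $J_p$ vanishes outside $S$.  The entry $(J_j)_{vv}$ is the
length of $(a_j,\sqrt{s_v}\,b_j)$, so
$D_j^2\preceq4\eta^2(I+\diag(s))=8\eta^2(I+\Xi/2)$.  Thus $J_j$ and
$D_j/(3\eta)$ are admissible.  Define the lower triangular matrices
\[
  \Omega_j=J_j\Phi D_j-D_j\Phi J_j,\qquad
  U=(I+\Omega_0)(I+\Omega_1)\cdots(I+\Omega_{p-1}).
\]
We have
$\Omega_j+\Omega_j\tr=J_j(\Phi-\Phi\tr)D_j-D_j(\Phi-\Phi\tr)J_j$.  By
\eqref{eq:sandwich}, $\|\Omega_j\|_+\le C\eta$ and
$\|\Omega_j+\Omega_j\tr\|\le C\eta^2$.  Hence every product of consecutive
factors of $U$ has $\|\cdot\|_+\le C$, and
$(I+\Omega_j)(I+\Omega_j)\tr=I+\mathcal O(\eta^2)$.  As there are $1/\eta$
factors, (i) follows.

\emph{Mass.}  Outside $S$ the diagonal entries of $J_j$ equal $a_j$, and those
of $D_j$ equal $a_{j+1}-a_j$.  Therefore
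\[
  \Omega_j=P_S\Omega_j+(I-P_S)R_j,\qquad
  R_j=a_j\Phi D_j-(a_{j+1}-a_j)\Phi J_j .
\]
By \eqref{eq:sandwich} and \eqref{eq:massD}, $\|R_j\|_+\le C\eta$ and
$\ms{R_j}\le C\eta\ms\Phi$.  It follows that
$\ms{\Omega_j}\le C\eta(\ms\Phi+\ms{P_S})$.  Since
$U-I=\sum_j\Omega_j(I+\Omega_{j+1})\cdots(I+\Omega_{p-1})$, the second bound in
(ii) follows.

\emph{Transport.}  Let $\|y\|=1$ and $z=\Phi y$.  Then $\|z-y\|\le\delta(y)$,
and
\[
  z-\Phi\tr z=\Phi(y-\Phi y)+(\Phi-\Phi\tr)z
\]
has norm at most $C\delta(y)$.  The vectors $z$ and $\Phi\tr z$ are of the form
$Wx$ with $\|x\|\le C$.  Using $J_j^2=I+b_j^2\,\Xi$ and
$2J_jD_j=(b_{j+1}^2-b_j^2)\,\Xi-D_j^2$, we find
\begin{align*}
  z\tr J_j(I+\Omega_j)-z\tr J_{j+1}
  &=z\tr J_j^2\Phi D_j-z\tr D_j-z\tr J_jD_j\Phi J_j\\
  &=(\Phi\tr z-z)\tr D_j+b_j^2\,z\tr\Xi\Phi D_j\\
  &\qquad-\tfrac12(b_{j+1}^2-b_j^2)\,z\tr\Xi\Phi J_j
   +\tfrac12(D_jz)\tr D_j\Phi J_j .
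\end{align*}
By \eqref{eq:adm} the first of the four terms has norm at most
$C\eta\,\delta(y)$.  By \eqref{eq:Xi}, \eqref{eq:adm} and \eqref{eq:sandwich}
each of the others has norm at most $C\eta^2$.  Multiply on the right by
$(I+\Omega_{j+1})\cdots(I+\Omega_{p-1})$ and sum over $j$.  The sum telescopes
to $z\tr U-z\tr J_p$, and so
\[
  \|U\tr y-J_pz\|\le C\delta(y).
\]
Since $J_pz$ is supported in $S$, the first claim in (iii) follows.  If $y$ is
supported in $S'$, then $J_py=y$ and $\Xi y=0$.  Hence
\[
  \|J_pz-y\|^2=\|J_p(z-y)\|^2=\|z-y\|^2+z\tr\Xi z\le C\delta(y)^2,
\]
which gives the second claim.
\end{proof}

\section{Spectral analysis}
\label{sec:spectral}

\subsection{A factor of linear size}

In the operation count below we work in exact real arithmetic and count square
roots and symmetric eigendecompositions as operations of polynomial cost.

\begin{theorem}\label{thm:main}
Let $A\in\R^{N\times N}$ be an SDDM matrix, with its unknowns in any order.
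Let $\gamma$ be given by \eqref{eq:gamma}, and let $0<\varepsilon<1$.  There is
a lower triangular matrix $\Lt$ such that
\[
  (1-\varepsilon)A\preceq\Lt\Lt\tr\preceq(1+\varepsilon)A,\qquad
  \nnz(\Lt)\le C\varepsilon^{-2}
  \big(\varepsilon^{-2}\log(2/\varepsilon)+\log\gamma\big)^2N,
\]
with an absolute constant $C$.  It can be computed deterministically in a
number of operations polynomial in $N$.
\end{theorem}

\begin{proof}
We divide the columns into rapidly shrinking groups and approximate the $i$th
group with the help of a shift $\lambda_i$.

\emph{Parameters.}  Let $p_1=\lceil C_1/\varepsilon\rceil$, where $C_1$ is a
large absolute constant.  Let $\sigma_1$ be the largest power of $\frac12$ for
which the inequality
\begin{equation}\label{eq:sigma}
  \sigma_i^{-1}\ge(4+4C_0)\,\gamma\,\Lambda(p_i)
\end{equation}
holds with $i=1$.  Put
\[
  p_{i+1}=2p_i,\qquad \eta_i=1/p_i,\qquad
  \sigma_{i+1}=\sigma_i^8,\qquad \lambda_i=\sigma_{i+1}^2,\qquad
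  E_i=E_{\lambda_i},
\]
and $\eta_0=2\eta_1$.  Since $\Lambda(2p)\le\Lambda(p)^8$, inequality
\eqref{eq:sigma} holds for all $i\ge1$.  By Lemma~\ref{lem:split}(ii),
$\ms{E_i}\le2\sigma_{i+1}$.  Let $k\ge0$ be the number of indices $i$ with
$\sigma_i^3N\ge1$.

\emph{The rotations.}  Put $S_{k+1}=\emptyset$ and $U_{k+1}=I$, and write
$P_i=P_{S_i}$ and $Q_i=I-P_i$.  For $i=k,k-1,\dots,1$ apply
Lemma~\ref{lem:filter} with $p=p_i$ to
\[
  Y=\begin{bmatrix}E_i&P_{i+1}&U_{i+1}-I\end{bmatrix}.
\]
Then apply Proposition~\ref{prop:rot} to the resulting filter $\Phi_i$, with
$S'=S_{i+1}$.  This defines $S_i\supset S_{i+1}$ and $U_i$.  Finally put
$S_0=\{1,\dots,N\}$ and $U_0=I$.  We claim that
\begin{equation}\label{eq:induct}
  |S_i|\le\sigma_i^2N,\qquad \ms{U_i-I}\le3C_0\sigma_i
  \qquad(1\le i\le k+1).
\end{equation}
This is trivial for $i=k+1$.  If it holds for $i+1$, then
$\ms Y\le(4+3C_0)\sigma_i^8$ by \eqref{eq:massP}.  Hence
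$\gamma\ms{\Phi_i}\le\sigma_i^7$ by \eqref{eq:sigma}.  Since
$C_0p_i^4\le1/(4\sigma_i)$ and $1/N\le\sigma_i^3$,
Proposition~\ref{prop:rot}(ii) gives
\[
  \frac{|S_i|}N\le\sigma_i^{16}+\frac{\sigma_i^3+\sigma_i^{7/2}}{4\sigma_i}
  \le\sigma_i^2,\qquad
  \ms{U_i-I}\le C_0(\sigma_i^7+2\sigma_i),
\]
and the claim follows.

We next record three estimates:
\begin{align}
  E_iU_iQ_i&=\mathcal O(\eta_i) &&(1\le i\le k+1),\label{eq:a}\\
  P_{i+1}U_i=P_{i+1}+\mathcal O(\eta_i),\quad
  U_iP_{i+1}&=P_{i+1}+\mathcal O(\eta_i) &&(0\le i\le k),\label{eq:b}\\
  (U_{i+1}-I)U_iQ_i&=\mathcal O(\eta_i) &&(0\le i\le k).\label{eq:c}
\end{align}
Let $1\le i\le k$.  We have $\|(I-\Phi_i)E_i\|\le\eta_i^4$, and therefore
$\|(I-\Phi_i)E_i\tr\|\le\sqrt2\,\eta_i^2$ by \eqref{eq:flip}.
Proposition~\ref{prop:rot}(iii) with $y=E_i\tr x$ yields \eqref{eq:a}.  With
$y=P_{i+1}x$ it yields the first part of \eqref{eq:b}, and with
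$y=(U_{i+1}-I)x$ it yields $(U_{i+1}\tr-I)U_iQ_i=\mathcal O(\eta_i)$.  The
second part of \eqref{eq:b} and \eqref{eq:c} now follow from the identity
$U-I=U(I-U\tr)+(UU\tr-I)$.  For $i=0$ the estimates \eqref{eq:b} and
\eqref{eq:c} are trivial, as $U_0=I$ and $Q_0=0$.  For $i=k+1$ we have
$N<\sigma_i^{-3}$, so \eqref{eq:frob} gives
$\|E_i\|^2\le32N\sqrt\gamma\,\sigma_i^8\le C\eta_i^2$.  This is \eqref{eq:a} in
the last case.

\emph{Near orthogonality.}  Define
\[
  V_i=U_iU_{i-1}(P_{i-1}-P_i),\qquad V=\sum_{i=1}^{k+1}V_i .
\]
The $V_i$ are lower triangular, $\|V_i\|_+\le C$, and their nonzero columns lie
in the disjoint sets $S_{i-1}\setminus S_i$.  Put $G_i=U_iQ_iU_i\tr$, so that
$G_0=0$ and $G_{k+1}=I$.  By \eqref{eq:b} and Proposition~\ref{prop:rot}(i),
$U_{i-1}Q_iU_{i-1}\tr=Q_i+\mathcal O(\eta_i)$.  By \eqref{eq:c},
$U_iU_{i-1}Q_{i-1}=U_{i-1}Q_{i-1}+\mathcal O(\eta_i)$.  Since
$P_{i-1}-P_i=Q_i-Q_{i-1}$, we obtain
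\[
  V_iV_i\tr=G_i-G_{i-1}+\mathcal O(\eta_i).
\]
The sum over $i$ telescopes and the errors form a geometric series, so
\begin{equation}\label{eq:VV}
  VV\tr=\sum_iV_iV_i\tr=I+\mathcal O(\eta_1).
\end{equation}
Moreover $P_iU_{i-1}(P_{i-1}-P_i)=\mathcal O(\eta_i)$ by \eqref{eq:b}.  Hence
$V_i=U_iQ_iU_{i-1}(P_{i-1}-P_i)+\mathcal O(\eta_i)$, and \eqref{eq:a} gives
\begin{equation}\label{eq:EV}
  E_iV_i=\mathcal O(\eta_i).
\end{equation}

\emph{The factor.}  Let $Z_i=M_{\lambda_i}V_i=L(I-E_i)V_i$.  By
Lemma~\ref{lem:disp}, $\disp(Z_i)\le C\log(1/\sigma_i)$.  Apply
Proposition~\ref{prop:sparse} to $Z_i$ with $\eta=\eta_i$, and put
$\Lt=\sum_i\widetilde Z_i$.  By \eqref{eq:EV},
$L^{-1}\Lt=V+\mathcal O(\eta_1)$.  Together with \eqref{eq:VV} this gives
\[
  L^{-1}\Lt\Lt\tr L^{-T}=I+\mathcal O(\eta_1),
\]
which is the required spectral bound if $C_1$ is large enough.

It remains to count the entries.  The first block satisfies
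\[
  \nnz(\widetilde Z_1)\le Cp_1^2\log^2(1/\sigma_1)\,N,\qquad
  \log(1/\sigma_1)\le C\big(p_1^2\log(2p_1)+\log\gamma\big).
\]
For $i\ge2$ the matrix $Z_i$ has at most $\sigma_{i-1}^2N$ nonzero columns.
Writing
\[
  V_i=\big[(U_i-I)U_{i-1}+(U_{i-1}-I)+I\big](P_{i-1}-P_i)
\]
and using \eqref{eq:induct} and \eqref{eq:massP}, we get
$\ms{V_i}\le C\sigma_{i-1}$.  Thus
$\mu(Z_i)\le\ms{V_i}+\ms{E_i}\|V_i\|_+\le C\sigma_{i-1}$.  Since
$\gamma\le1/\sigma_{i-1}$ and $\sigma_i=\sigma_{i-1}^8$,
\[
  \nnz(\widetilde Z_i)\le Cp_1^2\,4^i\,\sigma_{i-1}^{1/2}\log^2(1/\sigma_{i-1})\,N .
\]
The $\sigma_i$ decrease doubly exponentially, so these terms add up to at most
$Cp_1^2N$.  This proves the bound on $\nnz(\Lt)$.

Finally, if $\varepsilon^{-1}+\log\gamma\ge N$ we may take $\Lt=L$.  Otherwise
$k$, the $p_i$ and the numbers $\log(1/\lambda_i)$ are polynomially bounded in
$N$.  Each step is then a matrix operation, a flow decomposition or an
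application of Theorem~\ref{thm:CNW}, of polynomial size.
\end{proof}

\subsection{Factors close to the exact one}

We now show that the rotation $V$ cannot be dispensed with.  Let $A_d$ be the
Darcy matrix of \cite{ChaoLi,GreifHe} on an $n\times n$ grid of cells, with
constant permeability and $N=n^2$.  The cells are numbered from left to right
within each row, and the rows from bottom to top.

\begin{theorem}\label{thm:lower}
Let $L$ be the Cholesky factor of $A_d$ in this ordering.  There are absolute
constants $\varepsilon_0,c>0$ such that, for all sufficiently large $n$, every
matrix $\Lt$ with $\|L^{-1}\Lt-I\|\le\varepsilon_0$ has
$\nnz(\Lt)\ge cN\log N$.
\end{theorem}

\begin{proof}
Scale $A_d$ so that the interior stencil has the entries $4$ and $-1$.  Write
$u_1$ for the horizontal coordinate of a cell $u$.  Call a cell \emph{central}
if its distance from the boundary cells is at least $n/4$.  Let $\rho$ be a
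power of $2$ with $\rho_0\le\rho\le n/16$, where $\rho_0$ is a large constant.
We first show that, for central $v$,
\begin{equation}\label{eq:tail}
  \sum_u|L_{uv}|\ge c_1/\rho ,
\end{equation}
where $u$ runs over the cells in the row of $v$ with
$\frac54\rho\le u_1-v_1\le\frac74\rho$.

Expand the inverse of the block of cells preceding $v$ in a Neumann series.
This writes $L_{vv}|L_{uv}|$ as a sum of nonnegative terms, one for each path
from $v$ to $u$ through earlier cells.  A path that avoids the boundary cells
contributes four times its probability under simple random walk.  Also
$L_{vv}\le2$.  It therefore suffices to find a set of such paths with
probability at least a constant times $1/\rho$.

Let the first step go down.  Denote the horizontal displacement by $X$ and the
depth below the row of $v$ by $Y$, and stop when $Y\in\{0,\rho\}$.  The walk
stops at depth $\rho$ with probability $1/\rho$.  Since $X^2-Y^2$ is a
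martingale, $\E X^2=\rho-1$ at the stopping time.  By Kolmogorov's inequality,
$|X|$ reaches $2\rho$ by that time with probability at most $1/(4\rho)$.  So
with probability at least $3/(4\rho)$ the walk reaches depth $\rho$ while
$|X|<2\rho$.  By the invariance principle it then has a probability bounded
below, uniformly for $\rho\ge\rho_0$, of returning to the row of $v$ in the
required interval while $|X|$ and $Y$ stay below $3\rho$.  This proves
\eqref{eq:tail}.

Now fix a smooth function $\psi\ge0$ that is supported in $(1,2)$ and equals
$1$ on $[\frac54,\frac74]$, and write
$\psi(t)=\int\widehat\psi(\xi)e^{\mathrm i\xi t}\,d\xi$.  Let $\chi$ be a grid
function with values in $[0,1]$ and increments at most $C/n$.  We require that
it vanish on the boundary cells and equal $1$ at distance at least $n/16$ from
them.  The vectors $x^\xi_u=\chi_ue^{\mathrm i\xi u_1/\rho}$ satisfy
$\|L\tr x^\xi\|\le C(1+|\xi|)\,n/\rho$.  Put $Z=\Lt-L$ and
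\[
  g_v=\sum_uZ_{uv}\,\chi_u\,\psi\Big(\frac{u_1-v_1}\rho\Big)
     =\int\widehat\psi(\xi)\,e^{-\mathrm i\xi v_1/\rho}\,(Z\tr x^\xi)_v\,d\xi .
\]
The hypothesis gives $\|Z\tr x\|\le\varepsilon_0\|L\tr x\|$ for all $x$.  Hence
$\|g\|\le C\varepsilon_0n/\rho$.

Suppose that $v$ is central and that column $v$ of $\Lt$ has no nonzero entry
with $\rho<u_1-v_1<2\rho$.  The off-diagonal entries of $L$ are nonpositive, so
\eqref{eq:tail} gives $g_v\ge c_1/\rho$.  The number of such $v$ is thus at most
$C\varepsilon_0^2N/c_1^2$.  For small $\varepsilon_0$ this is less than half
the number of central cells.  Each of the $\log_2n-\mathcal O(1)$ values of
$\rho$ therefore accounts for a fixed multiple of $N$ nonzeros, and different
values account for different entries.
\end{proof}

\begin{remark}
By \eqref{eq:darcy}, this matrix has $\gamma\le8$.  For fixed $\varepsilon$ and
large $n$, the factor of Theorem~\ref{thm:main} must therefore satisfy
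$\|L^{-1}\Lt-I\|>\varepsilon_0$, however small $\varepsilon$ is.
Theorem~\ref{thm:lower} concerns closeness of the factors and does not
contradict \eqref{eq:goal}.
\end{remark}

\section{The interface block}
\label{sec:interface}

In the preconditioners of \cite{ChaoLi,GreifHe} the cells adjacent to the
interface $\Gamma$ are numbered last.  The Darcy equation enters the first
Schur complement through the dense block
$T=h^{-2}(A_d^{-1})_{\Gamma\Gamma}$.  It is replaced by
\[
  \widehat T=h^{-2}\,\Lt_{22}^{-T}\Lt_{22}^{-1},
\]
where $\Lt_{22}$ is the trailing block of an approximate factor of $A_d$.

\begin{corollary}\label{cor:T}
Let $A_d$ be a Darcy matrix as in Section~\ref{sec:class}, in any ordering that
puts the interface cells last, and let $0<\varepsilon<1$.  There is a lower
triangular $\Lt$ that satisfies \eqref{eq:goal} for $A_d$, has at most
\[
  C\varepsilon^{-2}\big(\varepsilon^{-2}\log(2/\varepsilon)
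  +\log(4d\,\kappa_{\max}/\kappa_{\min})\big)^2N
\]
nonzeros, and gives
$(1-\varepsilon)\widehat T\preceq T\preceq(1+\varepsilon)\widehat T$.
\end{corollary}

\begin{proof}
Take $\Lt$ from Theorem~\ref{thm:main} and use \eqref{eq:darcy}.  Inverting
\eqref{eq:goal} gives
\[
  (1-\varepsilon)(\Lt\Lt\tr)^{-1}\preceq A_d^{-1}
  \preceq(1+\varepsilon)(\Lt\Lt\tr)^{-1}.
\]
Since $\Lt$ is lower triangular, the trailing block of $(\Lt\Lt\tr)^{-1}$ is
$\Lt_{22}^{-T}\Lt_{22}^{-1}$.
\end{proof}

The relative error in $\widehat T$ is thus independent of the mesh size and of
the magnitude of the permeability.  If only $T$ is wanted, there are cheaper
ways to obtain it, such as a sine transform on a rectangle with constant
$\kappa$, or the method of \cite{DKPRS}.  What Theorem~\ref{thm:main} adds is
that the argument of Corollary~\ref{cor:T} applies to every trailing block of
the same factor.  For bounded $\gamma$, one matrix of linear size approximates
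$A$ and all the Schur complements that occur in the prescribed elimination.

\section{Concluding remarks}
\label{sec:conclusions}

We have shown that an SDDM matrix of bounded degree and contrast has an
approximate Cholesky factor of linear size in every ordering.  For these
matrices the ordering affects the attainable size by at most a constant factor.
It does affect the form of the factor: in the natural ordering of a square
grid, a factor of linear size has to stay away from the exact one.

The constants produced by our proof are large, and the construction uses dense
matrix operations.  We do not propose it as a practical algorithm.  Whether a
factor of linear size in a prescribed ordering can be found in nearly linear
time is open.  We also do not know whether the dependence on $\gamma$ is
necessary.  It enters only through Lemma~\ref{lem:dim}, and it is absent when
the ordering may be chosen \cite{LPS}.  Finally, the proof uses symmetry in
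Lemma~\ref{lem:split}, and the corresponding question for incomplete $LU$
factors of convection--diffusion matrices is not addressed here.

\end{document}
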